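# Lossless Belief Sharing in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents often exchange beliefs because relaying raw observations does not scale. In a decentralized POMDP, however, raw observations also let agents predict each other's actions, and it is not clear that beliefs can replace them. We prove that they can, on every network. Suppose that $K$ agents have conditionally independent observations, and consider any policy in which each agent sees all observations within $r$ hops. We construct a protocol that reproduces the joint law of its states, actions and rewards to any prescribed accuracy. The protocol sends quantized beliefs, uses $O(r\log\log K)$ rounds per time step, and costs each agent a number of bits that is polylogarithmic in $K$. Transitions and rewards may depend arbitrarily on the joint action. More generally, $O(rJ)$ rounds and $K^{2^{-J}}$ bits suffice, up to logarithmic factors. This doubly exponential trade-off is optimal among protocols built on a fixed partition of the network. For arbitrary protocols, fewer than $2r-2$ rounds can force messages of size linear in $K$, even on a tree.

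## I. INTRODUCTION

In a decentralized partially observable Markov decision process (Dec-POMDP) [2], a team controls a hidden state of which each member has a noisy view. When the members communicate over a graph, the most informative option is to relay every observation. An agent may then have to forward the data of almost the whole network at each time step.

Kayaalp, Ghadieh and Sayed [1] propose to exchange beliefs instead. For ergodic models with bounded log-likelihoods, they bound the divergence between local beliefs and the centralized posterior, and they deduce guarantees for regularized policy evaluation. Their divergence bound grows with the number of agents and contains a term caused by unobserved actions. It leaves open the question on which the approach rests: *what does a team lose by sharing beliefs rather than data?*

Accurate filtering would not settle this question. A single agent needs only its posterior, but a team member must also anticipate the actions of others. Those actions depend on overlapping sets of observations, and the posterior does not record what lies in each overlap. Theorem 4 below shows that the resulting loss can be constant even on a tree.

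Our approach is to preserve the joint distribution of what the agents know. Agents pool their beliefs and use the result to generate *synthetic observations* that have the same law, given the state, as the real ones. Every agent reconstructs the synthetic observations of its neighborhood and runs the original policy on them. The difficulty is to make these reconstructions agree on all overlaps, quickly and with short messages.

**Contributions.**

- Theorem 2 shows that $r$ rounds of unrestricted observation sharing can be replaced by $O(r\log\log K)$ rounds of belief sharing. With $S$ states and total variation error $\delta$ per step, each agent sends $O(S^2\log^3(KS/\delta))$ bits per step. The protocol does not depend on the policy, the transition model or the rewards. It needs neither ergodicity nor bounded likelihoods.
- Corollaries 1 and 2 transfer this result to policy values and learning algorithms. They also cover the communication model of [1], in which information travels one hop per time step.
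- Theorem 3 shows that the factor $\log\log K$ is necessary for a class of protocols that contains ours and all protocols based on fixed clusters. Theorem 4 shows that arbitrary protocols need a factor of nearly two. We do not close the gap for arbitrary protocols.

**Paper Organization.** Sec. II discusses earlier work and Sec. III gives the model. Sec. IV describes the protocol, and Sec. V states the results. All proofs are in the Appendix.

## II. OTHER RELATED WORK

The belief updates in [1] extend the diffusion filter of [3]. Exact removal of doubly counted information is studied in [4] under a condition on the graph, and limits due to hop-by-hop propagation are studied in [5]. These works concern inference about the state. They do not seek to preserve the joint law of the agents' actions.

In decentralized control, the closest antecedent is Yüksel's belief sharing information pattern [6], in which controllers exchange beliefs in place of their data. Common-information methods [7], [8] compress histories under a given sharing pattern, and [9] studies how to learn what to share. The work [10] constructs short protocols for communication games. Policies that depend on an $r$-hop neighborhood are standard in networked reinforcement learning [11]. We know of no earlier result that implements all such policies in our setting, on an arbitrary graph, with polylogarithmic communication.

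Resampling data from a sufficient statistic is classical [12], and the role of commonly randomized transformations in comparing team information structures is identified in [13]. Combining resampling with the sparse partitions of [14], [15] gives the strongest baseline that we can derive from existing tools. It needs $O(r\log K)$ rounds, and a lower bound in [15] prevents a substantial improvement by that route. Our delay factor is exponentially smaller.

We borrow several other tools. These are clustering with random shifts [15], [16], Marton's sequential coupling [17], correlated sampling [18], and the potential function for the Shapley value [19]. Conveying information through silence is familiar from censoring sensors [20]. The lower bounds use Shearer's inequality [21] and the discrepancy of the inner product [22]. The new ingredients are the decomposition in Theorem 1 and its use to make almost all synthetic data predictable without communication.

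**Notation.** Graph distance is $d(k,\ell)$, and $B(k,r)=\{\ell:d(k,\ell)\le r\}$ is called an $r$-ball. Total variation distance is $\mathrm{TV}$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## III. PRELIMINARIES

### A. Networked Dec-POMDP

A set $\mathcal K$ of $K\ge3$ agents forms a connected undirected graph. The state $s_i$ lies in a set $\mathcal S$ of size $S\ge2$. At time $i\ge0$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|s_i)$ in a standard Borel space. Given $s_i$, these observations are independent of each other and of the past.

The agents then communicate for some number of rounds. In each round, an agent may broadcast one binary string to its neighbors or remain silent. Finally, they choose a joint action $a_i$, and $s_{i+1}\sim\mathbb T(\cdot|s_i,a_i)$. For a team reward $|u|\le1$, a discount factor $\gamma<1$ and a fixed initial distribution, the value is

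$$V=\mathbb E\sum_{i\ge0}\gamma^i\,u(s_i,a_i,s_{i+1}).$$

Both $\mathbb T$ and $u$ are arbitrary. Protocols are designed offline from the graph and the likelihoods. They may use common randomness that is independent of the environment. Corollary 1 shows that this randomness is not needed to attain a given value.

### B. Policies with Raw Data

We compare with two classes of possibly randomized policies.

- In an **$r$-hop policy**, the action $a_{k,i}$ depends on all $\xi_{\ell,j}$ with $\ell\in B(k,r)$ and $j\le i$. It can be implemented with $r$ rounds of unrestricted messages per step.
- In a **relay policy**, agents have one round per step, as in [1], and may forward all observations and actions that they know. By induction on time, $a_{k,i}$ is a function of the policy's randomness and of the $\xi_{\ell,j}$ with $j\le i$ and $d(k,\ell)\le i-j+1$.

Dropping the time index, we seek a protocol for the following task.

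**Definition 1 (Simulation).** A protocol is an *$(r,\delta)$-simulation* if each agent $k$ outputs an observation for every member of $B(k,r)$ and the following holds for every state $s$. When the real observations have law $\prod_kL_k(\cdot|s)$, the joint law of all outputs is within total variation $\delta$ of the law of

$$\big((\xi_\ell)_{\ell\in B(k,r)}\big)_{k\in\mathcal K},\qquad \xi\sim\textstyle\prod_kL_k(\cdot|s).$$

In particular, all agents agree on all overlaps with probability at least $1-\delta$.

### C. Quantized Beliefs

Fix $\delta\in(0,1/2]$ and set

$$\Lambda=\ln(KS/\delta),\qquad \eta=\frac{\delta}{8K},\qquad x_{\max}=\lceil\eta^{-1}\ln(S/\eta)\rceil .$$

Let $\nu_k=\sum_sL_k(\cdot|s)$, and let $f_k(\cdot|s)\in[0,1]$ be the density of $L_k(\cdot|s)$ with respect to $\nu_k$. Agent $k$ computes the integer vector

$$X_k(s)=\min\big\{\lceil-\eta^{-1}\ln f_k(\xi_k|s)\rceil,\ x_{\max}\big\},\qquad s\in\mathcal S.$$

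For a set $C$ of agents, let $X_C=\sum_{k\in C}X_k$. We use the same notation for a collection of disjoint sets, summing over their union. All these sums lie in $\mathcal X=\{0,\dots,Kx_{\max}\}^{\mathcal S}$ and take $O(S\Lambda)$ bits. Define the *quantized model* by

$$\widehat L_k(d\xi_k|s)\propto e^{-\eta X_k(s)}\,\nu_k(d\xi_k).$$

In this model, $X_C$ encodes the belief formed from the observations of $C$, and adding vectors amounts to multiplying beliefs.

**Lemma 1 (Quantization).** For every $s$, the laws $\prod_kL_k(\cdot|s)$ and $\prod_k\widehat L_k(\cdot|s)$ are within total variation $\delta/4$. In the quantized model, the law of $(\xi_k)_{k\in C}$ given $X_C$ does not depend on the state.

*Proof.* See Appendix F. ∎

## IV. MULTI-AGENT RESAMPLING

### A. Clustered Strategy

Suppose that the agents are partitioned into *cells* of small diameter. Each cell $c$ computes $X_c$ and sends it to all agents within $r$ hops. The recipients draw the cell's observations from their conditional law given $X_c$, all using the same random numbers. By Lemma 1, this is an $(r,\delta)$-simulation.

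Its cost is governed by the number of cells that meet an $r$-ball. There are graphs on which every partition into cells of diameter $rJ$ has an $r$-ball that meets $K^{\Omega(1/J)}$ cells [15, Theorem 5]. Polylogarithmic cost then requires $J=\Omega(\log K/\log\log K)$.

### B. Decentralized Strategy

We let a ball meet many cells, but arrange for nearly all of them to stay silent. Each cell has a *default* value, computed from common randomness. Cells are collected into *groups*, and their sums are resampled given the sum of the group. In a group of $M$ comparable cells, this conditioning changes the law of one cell by roughly $M^{-1/2}$ in total variation. The resampled value can therefore be made equal to the default most of the time, and only the exceptions need to be reported.

Computing a separate sum for every group could congest the network. Nearby groups are therefore collected into *pools*, and only the sum of each pool is computed. Cells that belong to no group are called *final* and are handled by the clustered strategy. Each cell has a designated *center*. Theorem 1 constructs all these objects.

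For each grouped cell $c$, the common randomness contains independent unit exponential variables $(E_{c,x})_{x\in\mathcal X}$. For a distribution $P$ on $\mathcal X$, put

$$\mathrm{pick}_c(P)=\arg\min_x E_{c,x}/P(x),$$

which has law $P$. The state is unknown, so the cell has one default for each state:

$$Y_c^s=\mathrm{pick}_c\big(\text{law of }X_c\text{ under state }s\big).\tag{1}$$

The laws in (1) and in Algorithm 1 are those of the quantized model. By Lemma 1, the conditional laws do not involve the state. Different draws use independent common randomness, except that (1) and step 3 share the variables $E_{c,x}$. The integer $J$ is the parameter of Theorem 1, and

$$Q=3J+4\ln K\,\ln(2K/\delta).$$

**Algorithm 1: Belief sharing by coupled resampling**

1. **Aggregate.** The center of each cell $c$ collects $X_c$. Each pool $\mathcal P$ computes $X_{\mathcal P}$ and returns it to the centers of its cells.
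2. **Resample groups.** These centers draw $(\widetilde X_G)_{G\in\mathcal P}$ from the law of the group sums given $X_{\mathcal P}$.
3. **Resample cells.** The cells of each group $G$ are put in uniformly random order. In that order, the centers compute
$$\widetilde X_c=\mathrm{pick}_c\big(\text{law of }X_c\text{ given }X_G=\widetilde X_G\text{ and }X_{c'}=\widetilde X_{c'}\text{ for all earlier }c'\big).$$
A final cell sets $\widetilde X_c=X_c$. Each center sends $\widetilde X_c$ to the members of its cell.
4. **Report.** For each $s$, every agent keeps a list of pairs $(c,\widetilde X_c)$ for grouped cells with $\widetilde X_c\ne Y_c^s$. Initially it considers only its own cell. For $r$ rounds, it broadcasts its new entries and adds those of its neighbors. If the list exceeds $Q$ entries, or a neighbor announces overflow for $s$, the agent abandons the list and announces overflow once. Final cells are spread in the same way on one further list, which has no size limit.
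5. **Reconstruct.** Agent $k$ chooses any $s$ whose list has not overflowed. It reads $\widetilde X_c$ from its lists, and uses $Y_c^s$ for each unlisted cell that meets $B(k,r)$. It then draws the observations of every cell meeting $B(k,r)$ from their law given $X_c=\widetilde X_c$. If all $S$ lists have overflowed, its output is arbitrary.

Steps 2 and 3 involve no communication between centers, since they share $X_{\mathcal P}$ and the random numbers. Any list that has not overflowed gives the correct $\widetilde X_c$, even if its index $s$ is not the true state.

## V. MAIN RESULTS

### A. Network Decomposition

Sensors may be very different from each other, so a large group need not hide each of its cells. For a collection $A$ of disjoint cells, let

$$h(A)=\sum_{s\in\mathcal S}\mathsf H_s(X_A),$$

where $\mathsf H_s$ is entropy in the quantized model under state $s$. Order a group $G$ uniformly at random, and let $F$ be the set of cells that follow $c$. Define

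$$\varphi_c(G)=\mathbb E\,[\,h(F\cup\{c\})-h(F)\,].\tag{2}$$

This is the Shapley value of $c$ for the function $h$. It will control the probability that $c$ departs from its default.

Fix integers $r\ge1$ and $1\le J\le\log_2K$, and put

$$R_0=25r(J+1),\qquad D=\max_k|B(k,R_0)|\le K.$$

**Theorem 1 (Network decomposition).** The agents can be partitioned into cells, each with a stage in $\{0,\dots,J\}$, such that the cells of stage $J$ are final, the other cells are partitioned into groups, and the groups are partitioned into pools. There are numbers $q_0,\dots,q_J\ge1$ for which the following hold.

- **(a)** Every $r$-ball meets at most $q_j$ cells of stage $j$, and $q_J=O(S\Lambda^2D^{2^{-J}})$.
- **(b)** The cells of a group $G$ have a common stage $j$ and satisfy $\varphi_c(G)\le q_j^{-2}$. Every $r$-ball meets at most $4\ln K$ of them.
- **(c)** Each cell lies in a tree of depth at most $R_0$ rooted at its center, and the trees of one stage are vertex-disjoint. The centers of the cells of a pool lie in a rooted tree of depth at most $3R_0$. Each agent belongs to $O(J\log K)$ pool trees.

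*Proof.* See Appendix A. ∎

The proof rests on a dichotomy, which we describe here without logarithmic factors and for fixed $S$. Suppose that an $r$-ball meets at most $q$ cells. Wherever about $q^3$ cells lie close together, we can form groups. Elsewhere there are so few centers that increasing the cell radius by $O(r)$ reduces the overlap to about $q^{3/8}$. The radius thus grows additively while the logarithm of the overlap shrinks geometrically.

### B. Performance of Belief Sharing

**Theorem 2 (Lossless belief sharing).** For every connected graph and all likelihoods, Algorithm 1 is an $(r,\delta)$-simulation. It uses at most $201\,r(J+1)$ rounds, and in every execution each agent broadcasts a total of

$$O\big(S^2\Lambda^3D^{2^{-J}}\big)$$

bits. In particular, $J=\lceil\log_2\log_2K\rceil$ gives $O(r\log\log K)$ rounds and $O(S^2\Lambda^3)$ bits.

*Proof.* See Appendix B. ∎

The last bit bound does not depend on $r$, the degrees, the diameter or the observation spaces. On graphs of bounded degree we have $\log D=O(rJ)$, so $J=O(\log 2r)$ already gives this bound, with constants depending on the degree. The number of rounds is then bounded independently of $K$.

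In the next two results, $\varepsilon\in(0,1)$ and $\delta\le\varepsilon(1-\gamma)^2/4$.

**Corollary 1 (Execution and evaluation of policies).** Every $r$-hop policy $\pi$ can be executed with $O(r\log\log K)$ rounds and $O(S^2\Lambda^3)$ bits per agent per step, so that:

- **(a)** for every $H$, the joint law of states, actions and rewards in the first $H$ steps is within total variation $H\delta$ of that under $\pi$;
- **(b)** the value is within $\varepsilon$ of $V^\pi$.

Some deterministic strategy with the same communication bounds has value at least $V^\pi-\varepsilon$.

Part (a) also holds for the iterates of any learning algorithm in which agents use their $r$-hop observations, their own rewards, and further messages that the algorithm itself exchanges.

*Proof.* See Appendix C. ∎

For example, a high-probability guarantee for temporal-difference evaluation with raw neighborhood data remains valid under belief sharing. Its failure probability increases by at most $H\delta$, and no regularization has to be added.

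**Corollary 2 (Relay policies).** Let $\pi$ be any relay policy.

- **(a)** Its value is attained within $\varepsilon$ using $O(S^2\Lambda^3)$ bits per agent and $O(H\log\log K)$ rounds per step, where
$$H=\Big\lceil\frac1{1-\gamma}\ln\frac4{\varepsilon(1-\gamma)}\Big\rceil .$$
- **(b)** If $\mathbb T$ does not depend on the actions, then $O(\log\log K)$ rounds per step suffice, with $O(S^2\Lambda^4)$ bits per agent per step on average over time. The reward may still couple all actions.

*Proof.* See Appendix C. ∎

### C. Necessity of the Additional Rounds

Call the observation that an agent outputs for itself its synthetic observation. An $(r,\delta)$-simulation is *cell-based with reach $R$ and load $Q'$* if it has the following three properties.

- It uses at most $R$ rounds and has a fixed partition into cells of diameter at most $R$.
- For each cell and each state $s$, it has a default for the cell's synthetic observations that depends only on common randomness.
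- Under state $s$, for every $r$-ball, the expected number of cells that meet the ball and differ from their default for $s$ is at most $Q'$.

Messages and resampling rules are otherwise unrestricted. The clustered strategy is cell-based. So is Algorithm 1, with reach $O(rJ)$ and load $O(S\Lambda^2D^{2^{-J}})$ when $\delta\le1/K$, as the proof of Theorem 2 shows.

**Theorem 3 (Optimality among cell-based protocols).** Let $r\ge1$, let $m$ be sufficiently large, and put $N=2^{2^m-1}$. There is a two-state model on a network with $N\le K\le2^mrN$ agents such that, for each integer $1\le J\le m/2$, every cell-based $(r,1/N)$-simulation with reach $rJ$ has load at least $N^{2^{-J}/4}$.

*Proof.* See Appendix D. ∎

For fixed $r$, polylogarithmic load in this class therefore requires reach $\Omega(r\log\log K)$, matching Theorem 2. The next result applies to all protocols and is stated in terms of value.

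**Theorem 4 (Loss without additional rounds).** Let $r\ge2$, $N\ge1$ and $\gamma=1-1/r$. There is a five-state Dec-POMDP on a tree with $K=2+2N(r-1)$ agents, and a policy $\pi$ that is both an $r$-hop policy and a relay policy, with the following property. If a strategy uses at most $2r-3$ rounds and $b$ bits per agent per step, and has value at least $V^\pi-1/60$, then

$$12r(b+r)>N/16-5.$$

In particular, $b=\Omega(K/r^2)$ once $K/r^3$ is large enough.

*Proof.* See Appendix E. ∎

Since $r=1/(1-\gamma)$ here, the number of rounds in Corollary 2(a) must grow with the effective horizon. By part (b), this growth is due entirely to the influence of actions on the state.

## VI. CONCLUDING REMARKS

We showed that a team with conditionally independent observations can replace raw neighborhood data by polylogarithmically many quantized beliefs per agent. This holds for every network, policy, transition model and reward, and costs a factor $O(\log\log K)$ in communication rounds.

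Two limitations remain. First, the factor $\log\log K$ is proved necessary only for cell-based protocols. For arbitrary protocols our lower bound is a factor close to two. Second, the result concerns communication and not computation. Unlike the algorithm of [1], ours requires an offline design based on the graph and the likelihoods, and a direct implementation uses tables of size $(KS/\delta)^{O(S)}$.

## APPENDIX

### A. Proof of Theorem 1

We use Lemmas 2 and 3 from Appendix F, together with the quantities

$$\Phi^\star=S\ln|\mathcal X|\,(1+\ln K)=O(S^2\Lambda^2),\qquad g(q)=\lfloor q^2\Phi^\star\rfloor+1 .$$

At the start of stage $j$, we have a set $U_j$ of unassigned agents, a set $Z_j$ of candidate centers and a number $n_j\ge1$ such that:

- every agent in $U_j$ is within distance $24rj$ of $Z_j$;
- every $R_0$-ball contains at most $n_j$ points of $Z_j$.

Initially $U_0=Z_0=\mathcal K$ and $n_0=D$. If $U_j$ is empty, the remaining stages have no cells.

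*Forming cells.* Lemma 2 partitions $U_j$ into cells with distinct centers in $Z_j$. Their members are within distance $24r(j+1)$ of their centers, their trees are vertex-disjoint, and every $r$-ball meets at most

$$q_j=10\,n_j^{1/8}\ln K$$

of them. If $j=J$, declare these cells final and stop.

*Forming groups.* If $j<J$, put $M=2q_jg(q_j)$. Call an $R_0$-ball *heavy* if it contains at least $M$ centers of ungrouped cells of this stage. Call such a center *active* if it lies in a heavy ball. While a heavy ball exists, perform the following pass.

Choose a maximal family of disjoint heavy balls $B(v,R_0)$, and call the points $v$ hubs. Assign every agent to its nearest hub, breaking ties by a fixed order. The agents assigned to a hub are spanned by a shortest-path tree rooted there.

By maximality, every active center is within distance $3R_0$ of its hub. Distinct hubs are more than $2R_0$ apart, so each hub receives all active centers in its own ball. There are at least $M$ of these.

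For each hub, apply Lemma 3 repeatedly to the cells whose active centers it received. Remove one group at a time until fewer than $M/2$ of these cells remain. The removed groups form a pool. Its tree is the hub's tree, cut at depth $3R_0$.

A pass groups at least half of the cells with active centers, and an inactive center never becomes active. There are therefore at most $1+\log_2K$ passes. The pool trees of one pass are disjoint. This proves (c), and Lemma 3 gives (b).

*The next stage.* Let $U_{j+1}$ be the union of the ungrouped cells and $Z_{j+1}$ the set of their centers. Then discard these cells. No heavy ball remains, so the two conditions above hold with $n_{j+1}=M$. Hence

$$n_{j+1}\le4q_j^3\Phi^\star=A\,n_j^{3/8},\qquad A=4000\,\Phi^\star\ln^3K=O(S^2\Lambda^5).$$

By induction, $n_j\le A^{8/5}D^{(3/8)^j}$. It follows that

$$q_J\le10A^{1/5}D^{2^{-J}}\ln K=O(S\Lambda^2D^{2^{-J}}),$$

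which proves (a). ∎

### B. Proof of Theorem 2

*Communication.* Sums move up the trees, and results move down, on a fixed schedule. An agent sends at most two vectors for each tree that contains it. The cell trees take $2R_0$ rounds, the pool trees take $6R_0$, and reporting takes $r$. The total is $8R_0+r\le201r(J+1)$.

By Theorem 1(c), the trees cost each agent $O(J\log K)$ vectors. In step 4, an agent sends at most $Q$ entries and one overflow notice for each state, and at most $q_J$ entries for final cells. Each item takes $O(S\Lambda)$ bits, and $Q=O(\Lambda^2)$. This gives the stated bound in every execution.

*The synthetic law.* Fix the true state $s$, and suppose first that the real observations follow the quantized model. The sums of the pools and final cells are independent. Each resampling step draws from the correct conditional law, so the $\widetilde X_G$ have the same joint law as the $X_G$. In particular, they are independent across groups. Likewise, the $\widetilde X_c$ have the same joint law as the $X_c$.

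Let $\widetilde\xi$ be obtained by applying the draw in step 5 to every $\widetilde X_c$. Then $\widetilde\xi$ has law exactly $\prod_k\widehat L_k(\cdot|s)$.

*Reconstruction.* Consider the list of agent $k$ for any index $s'$ after $\tau$ reporting rounds. The ball $B(k,\tau+1)$ is the union of the $\tau$-balls of $k$ and its neighbors. By induction on $\tau$, the list has overflowed exactly when more than $Q$ grouped cells meet $B(k,\tau)$ and have $\widetilde X_c\neq Y_c^{s'}$. Otherwise it contains exactly those cells.

Thus agent $k$ outputs the restriction of $\widetilde\xi$ to $B(k,r)$ whenever some list has not overflowed. We show that the list for the true state rarely overflows.

*One cell.* Let $c$ belong to a group $G$ of stage $j$. Fix the order of $G$, and let $F$ be the set of cells after $c$. The variables $E_{c,x}$ are independent of $\widetilde X_G$ and of the earlier draws. Lemma 4, Pinsker's inequality and Jensen's inequality give

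$$\mathbb P(\widetilde X_c\ne Y_c^s\mid\text{order})\le\sqrt{2\,\mathsf I_s\big(X_c;\,X_G,(X_{c'})_{c'\text{ before }c}\big)}.$$

Since the cells are independent, this mutual information equals

$$\mathsf I_s(X_c;X_c+X_F)=\mathsf H_s(X_c+X_F)-\mathsf H_s(X_F).$$

The corresponding difference is nonnegative for every state, so it is at most $h(F\cup\{c\})-h(F)$. Averaging over the order and using Theorem 1(b), we obtain

$$\mathbb P(\widetilde X_c\ne Y_c^s)\le\sqrt{2\varphi_c(G)}\le\sqrt2/q_j.\tag{3}$$

*One ball.* Let $N_G$ count the cells of $G$ that meet $B(k,r)$ and differ from their default for $s$. These counts are independent across groups and lie in $[0,t]$, where $t=4\ln K$. By (3) and Theorem 1(a),

$$\sum_G\mathbb EN_G\le\sqrt2\,J.$$

Since $e^x\le1+(e-1)x$ on $[0,1]$ and $(e-1)\sqrt2<3$,

$$\mathbb P\Big(\sum_GN_G>Q\Big)\le e^{-Q/t}\prod_G\mathbb Ee^{N_G/t}\le e^{(3J-Q)/t}=\frac{\delta}{2K}.$$

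By a union bound, all agents output restrictions of $\widetilde\xi$ with probability at least $1-\delta/2$.

*The true model.* By Lemma 1, replacing the quantized input law by the true one changes the output law by at most $\delta/4$. Making the same replacement in the target law costs another $\delta/4$. The total error is at most $\delta$. ∎

### C. Proofs of Corollaries 1 and 2

*Corollary 1.* Run Algorithm 1 at every step with fresh common randomness, and apply $\pi$ to its outputs. Couple this process with the process that uses raw observations.

Suppose that the states and all earlier inputs to the policy agree. By Theorem 2, the new inputs of all agents can be coupled to agree with probability at least $1-\delta$. When they do, the actions, transition and rewards can be made equal. So can the internal variables and messages of a learning algorithm. This proves (a) and its extension.

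The values differ by at most

$$\sum_{i\ge0}2\gamma^i(i+1)\delta=\frac{2\delta}{(1-\gamma)^2}\le\frac\varepsilon2.\tag{4}$$

Finally, some realization of all the agents' randomness has conditional value at least the mean. Fixing it preserves the communication bounds, since they hold in every execution.

*Corollary 2(a).* Follow $\pi$ for $H$ steps and play fixed actions afterward. This is an $H$-hop policy whose value differs from $V^\pi$ by at most $2\gamma^H/(1-\gamma)\le\varepsilon/2$. Now apply (4).

*Corollary 2(b).* For the observations of each time $j$, run independent copies of Algorithm 1 with radii $2^p$, for $0\le p\le\lceil\log_2K\rceil$. At time $i\ge j$, all agents use the copy with the smallest radius that is at least $\min\{i-j+1,K\}$.

This radius is at most $2(i-j+1)$. With $O(\log\log K)$ rounds per step, the copy has therefore finished by time $i$. Each agent evaluates its time-$i$ action, as a function of the policy's randomness and the observations, on the outputs of these copies.

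The state sequence does not depend on the actions. Given that sequence, the selected copies are independent across $j$, and each has error at most $\delta$. The law of $(s_i,a_i,s_{i+1})$ is thus within $(i+1)\delta$ of its law under $\pi$, and (4) applies. Each time step starts $O(\log K)$ copies, which gives the bit bound. ∎

### D. Proof of Theorem 3

*The network.* Let $Z=\mathbb F_2^m\setminus\{0\}$. The sensors are the $N$ strings $x\in\{0,1\}^Z$. For $v\in Z$, put

$$A_v=\{z\in Z:\langle v,z\rangle=0\}.$$

For each $v\in Z$ and $y\in\{0,1\}^{A_v}$, add a *block agent* $(v,y)$. Join it by separate paths of length $r$ to all sensors whose restriction to $A_v$ is $y$. The graph has at most $2^mrN$ agents. It is connected, because each coordinate lies outside some $A_v$.

The state is $s=\pm1$. A sensor observes $\xi_x=\pm1$ with probability proportional to $e^{\theta s\xi_x}$, where $\theta=N^{-1/2}$. All other observations are constant.

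*Two geometric facts.* Two sensors at distance at most $2rJ$ are linked through at most $J$ block agents. They therefore agree on an intersection of $J$ sets $A_v$, which has at least $2^{m-J}-1$ elements. Hence at most $\beta N$ sensors lie within distance $2rJ$ of a given sensor, where

$$\beta=2^{\,mJ+1-2^{m-J}}.\tag{5}$$

Next, let $c$ be a nonempty set of sensors, and let $c|_{A_v}$ be its projection on $A_v$. Each coordinate lies in exactly $a=2^{m-1}-1$ of the sets $A_v$. Shearer's inequality [21] then states that $|c|^a\le\prod_v\big|c|_{A_v}\big|$. Divide by $N^a=\prod_v2^{|A_v|}$ and apply the arithmetic-geometric mean inequality. Since $a/|Z|<1/2$, a uniformly random block agent $k$ satisfies

$$\mathbb P\big(B(k,r)\cap c\ne\emptyset\big)\ge\sqrt{|c|/N}.\tag{6}$$

*Departures from the default.* Fix a cell that contains a sensor, and let $c$ be its set of sensors. Their synthetic observations depend only on the protocol's randomness and on the sensors within distance $2rJ$ of a fixed member of $c$. Call this set of sensors $W$. Then $|W|\le\beta N$.

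For any set $C$ of sensors, the sum of their observations has mean at most $\sqrt{|C|}$ in absolute value. Under either state, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_{x\in C}\xi_x\Big|>4\sqrt{|C|\ln N}\Big)\le2N^{-4}.\tag{7}$$

Put $\tau=4\sqrt{|c|\ln N}$. Let $T$ be the sum of the synthetic observations in $c$, clipped to $[-\tau,\tau]$. Let $T_0$ be the same clipped sum for the default of state $+1$. Set $\Delta=T-T_0$ and $p_c=\mathbb P_+(\Delta\neq0)$.

The law of $T_0$ does not depend on the state. By Definition 1 and (7), for large $N$,

$$\mathbb E_+\Delta-\mathbb E_-\Delta\ge2|c|\tanh\theta-4|c|(N^{-1}+N^{-4})\ge\theta|c|.\tag{8}$$

The likelihood ratio of state $-1$ to state $+1$ on $W$ is $\exp(-2\theta\sum_{x\in W}\xi_x)$. For large $m$ we have $8\sqrt{\beta\ln N}\le1$. Outside the event in (7) for $C=W$, this ratio is therefore within $16\sqrt{\beta\ln N}$ of one. Since $|\Delta|\le2\tau$,

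$$\mathbb E_+\Delta-\mathbb E_-\Delta\le32\,\tau\,p_c\sqrt{\beta\ln N}+8\tau N^{-4}.\tag{9}$$

The last term is at most $\theta|c|/2$. Combining (8) and (9) gives

$$p_c\ge\frac{\sqrt{|c|/N}}{256\sqrt\beta\,\ln N}.$$

*The load.* Whenever $\Delta\ne0$, the cell differs from its default. By (6), the load under state $+1$, averaged over block agents, is at least

$$\sum_cp_c\sqrt{|c|/N}\ge\frac1{256\sqrt\beta\,\ln N}.$$

For $J\le m/2$, we have $2^{m-J}\ge2^{m/2}$, while $mJ+\log_2\ln N=O(m^2)$. By (5), for large $m$ the last bound exceeds $2^{2^{m-J}/4}\ge N^{2^{-J}/4}$. ∎

### E. Proof of Theorem 4

*The model.* Take two adjacent agents $v_1,v_2$. Attach $N$ paths of length $r-1$ to each, and call the far ends sensors. Distinct sensors are at distance at least $2r-2$, and all are within distance $r$ of $v_1$.

The states are $(\mathrm{start},\sigma)$ and $(\mathrm{wait},\sigma)$ for $\sigma\in\{0,1\}$, and an absorbing state. The initial state is $(\mathrm{start},\sigma)$ with $\sigma$ uniform. In this state, each sensor observes a bit that equals $\sigma$ with probability $3/4$. Every other observation is the same constant symbol.

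At time zero, each sensor plays a bit, and the reward is the fraction of these bits that equal $\sigma$. If $a,a'\in\{0,1\}^N$ are the actions on the two sides, the next state is $(\mathrm{wait},\langle a,a'\rangle\bmod2)$.

In a waiting state, $v_1$ may pass or guess the hidden bit. Passing leaves the state unchanged. A guess earns $1/16$ if correct and $-1/16$ otherwise, and leads to the absorbing state. There are no other rewards.

Under $\pi$, each sensor plays its observation and $v_1$ guesses correctly at time $r-1$. Thus

$$V^\pi=\frac34+\frac{\gamma^{r-1}}{16}\ge\frac34+\frac1{16e}.$$

*An arbitrary strategy.* Suppose that $12r(b+r)\le N/16-5$. By averaging, it suffices to bound the value of a deterministic strategy. After at most $2r-3$ rounds, the first action of a sensor depends only on its own observation. Call the sensor *faithful* if this function is the identity. Any other sensor is correct with probability at most $1/2$.

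If at least $N/2$ sensors are unfaithful, the expected first reward is at most $3/4-1/16$, and the value is at most $3/4$.

Otherwise, at least $N/2$ coordinates of the inner product have faithful sensors on both sides. Let their number be $n$. Condition on $\sigma$ and on all observations outside these coordinates. Up to a fixed bit, the hidden bit is then $\langle x,y\rangle\bmod 2$. Here $x,y\in\{0,1\}^n$ have independent entries with a common law $p$, where $\{p(0),p(1)\}=\{1/4,3/4\}$.

The two sides interact only through the broadcasts of $v_1$ and $v_2$. In one step, an agent has at most $2^{2b+2r}$ possible sequences of broadcasts, counting lengths and silences. The first $3r$ steps therefore have at most $2^{12r(b+r)}$ transcripts, and each transcript corresponds to a rectangle of inputs $(x,y)$.

Given the transcript, the guess and its time depend only on $x$. The contribution of one transcript to the expected discounted guessing reward is thus

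$$\tfrac1{16}\,\mathbb E\big[\alpha(x)\alpha'(y)(-1)^{\langle x,y\rangle}\big]$$

for some functions with $|\alpha|,|\alpha'|\le1$.

The $2\times2$ matrix with entries $\sqrt{p(i)p(j)}(-1)^{ij}$ has spectral norm $(1+\sqrt7)/4<2^{-1/8}$. Taking its $n$-th tensor power bounds the expectation by $2^{-N/16}$. Guesses after the first $3r$ steps are discounted by at most $e^{-3}$. Hence the value is at most

$$\frac34+\frac{2^{-5}+e^{-3}}{16}<V^\pi-\frac1{60}.$$

This bound also covers the first case. ∎

### F. Auxiliary Results

**Proof of Lemma 1.** Rounding and truncation give

$$|e^{-\eta X_k(s)}-f_k(\xi_k|s)|\le\eta f_k(\xi_k|s)+\eta/S.$$

The measure $\nu_k$ has mass $S$, so the integral of the left side is at most $2\eta$. Normalization at most doubles this $L^1$ distance. Hence $\mathrm{TV}(L_k(\cdot|s),\widehat L_k(\cdot|s))\le2\eta$, and summing over agents gives $\delta/4$.

The density of $\prod_{k\in C}\widehat L_k(\cdot|s)$ with respect to $\prod_{k\in C}\nu_k$ is a positive function of $X_C$. Conditioning on $X_C$ therefore gives the normalized restriction of $\prod_{k\in C}\nu_k$, whatever the state. ∎

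The next two proofs use one elementary bound. If a count $N'$ satisfies $\mathbb P(N'\ge i)\le1/i!$ for all integers $i\ge1$, then $i!\ge e^{i-2}$ gives

$$\mathbb P(N'\ge4\ln K)\le e^2K^{-4}.\tag{10}$$

**Lemma 2 (Cells from locally few centers).** Let $U,Z\subseteq\mathcal K$ be nonempty. Suppose that every agent of $U$ is within distance $\rho\le R_0-25r$ of $Z$, and that every $R_0$-ball contains at most $n$ points of $Z$. Then $U$ has a partition into cells with distinct centers in $Z$ such that:

- the cells lie in vertex-disjoint trees of depth at most $\rho+24r$, rooted at their centers;
- every $r$-ball meets at most $10n^{1/8}\ln K$ cells.

*Proof.* We use a truncated form of the random shifts in [15], [16]. Put $p=n^{-1/8}$ and $w=2r+1$. Give each $z\in Z$ an independent level $e_z\in\{0,\dots,8\}$ with $\mathbb P(e_z\ge i)=p^i$ for $0\le i\le8$. Assign each agent $\ell\in\mathcal K$ to the center with the highest score $we_z-d(z,\ell)$, breaking ties by a fixed order.

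If $\ell$ is assigned to $z$, so is every vertex on a shortest path from $\ell$ to $z$. This gives disjoint shortest-path trees. The cells are their nonempty intersections with $U$. An agent in $U$ has winning score at least $-\rho$, so its depth is at most $\rho+8w\le\rho+24r$. Cut the trees at that depth.

Fix $k$. From now on, consider only centers in $B(k,R_0)$ and their scores at $k$, and let $m_k$ be the highest score. If a cell meets $B(k,r)$, its center is among these and has score at least $m_k-2r$, by the triangle inequality.

The number of these centers with level $8$ is at least $i$ with probability at most $(np^8)^i/i!=1/i!$. So (10) applies to it.

Next fix a threshold $\vartheta$. Let $i_z$ be the least nonnegative integer with $wi_z-d(z,k)\ge\vartheta$, and let

$$Z_\vartheta=\{z:i_z\le7,\ e_z\ge i_z\}.$$

Conditionally on $Z_\vartheta$, each of its members independently has $e_z\ge i_z+1$ with probability $p$. In that case its score is at least $\vartheta+w$. Therefore

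$$\mathbb P\big(|Z_\vartheta|\ge6p^{-1}\ln K\ \text{ and }\ m_k<\vartheta+w\big)\le K^{-6}.$$

For each $k$, the variable $m_k-2r$ has at most $9K$ possible values. Take a union bound over these thresholds and over $k$. The total failure probability is at most $9K^{-4}+e^2K^{-3}<1$.

Fix an outcome with no failure, and put $\vartheta=m_k-2r$. Every center with score at least $\vartheta$ belongs to $Z_\vartheta$ or has level $8$. There are at most $6n^{1/8}\ln K+4\ln K$ such centers. ∎

**Lemma 3 (Extraction of a group).** Let $q\ge1$ and $g=g(q)$. Consider at least $qg$ disjoint cells, at most $q$ of which meet any one $r$-ball. They contain a nonempty subcollection $G$ such that $\varphi_c(G)\le q^{-2}$ for all $c\in G$, and every $r$-ball meets at most $4\ln K$ cells of $G$.

*Proof.* Choose $g$ of the cells uniformly at random. Any $i$ specified cells are all chosen with probability at most $q^{-i}$. A given ball thus meets at least $i$ chosen cells with probability at most $1/i!$. By (10) and a union bound, some choice satisfies the intersection condition for all balls. This condition survives deletion of cells.

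For a collection $A$, let $A_p$ retain each cell independently with probability $p$. The potential of Hart and Mas-Colell [19] can be written as

$$\Phi(A)=\int_0^1\mathbb E\,h(A_p)\,\frac{dp}p.$$

Since $h(\emptyset)=0$, we have $0\le\mathbb Eh(A_p)\le S\ln|\mathcal X|\min\{1,p|A|\}$. Hence $0\le\Phi(A)\le\Phi^\star$. Conditioning on whether $c$ is retained gives

$$\Phi(A)-\Phi(A\setminus\{c\})=\int_0^1\mathbb E\big[h\big((A\setminus\{c\})_p\cup\{c\}\big)-h\big((A\setminus\{c\})_p\big)\big]\,dp=\varphi_c(A).$$

For the last equality, generate the order in (2) from independent uniform labels, and condition on the label of $c$ being $1-p$.

Starting from the $g$ chosen cells, repeatedly delete a cell whose current Shapley value exceeds $q^{-2}$. Each deletion lowers $\Phi$ by more than $q^{-2}$. Since $g>q^2\Phi^\star$, the process stops at a nonempty collection. ∎

**Lemma 4 (Correlated sampling, cf. [18]).** For distributions $P,P'$ on $\mathcal X$,

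$$\mathbb P\big(\mathrm{pick}_c(P)\ne\mathrm{pick}_c(P')\big)\le2\,\mathrm{TV}(P,P').$$

*Proof.* For $x$ in both supports, both picks equal $x$ with probability

$$\Big(\sum_y\max\Big\{\frac{P(y)}{P(x)},\frac{P'(y)}{P'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{P(x),P'(x)\}}{\sum_y\max\{P(y),P'(y)\}}.$$

Summing over $x$ gives at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎
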